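# Surrogate-powered Efficiency from One Stopped Martingale

Claude

*Autonomous unpublished manuscript*

## Abstract

When a trial participant is censored, knowing whether the disease had recurred restores part of the lost survival information. Mukhin, Oprea, Anderer, Yu and Bradic (2026) quantified this in the illness–death model. They found the efficient influence functions with and without recurrence history, and the exact difference between their variances. We give a short proof of this result. Each censored-data influence function is a bounded martingale of the event history, stopped at the censoring time. Three conditional expectations prove its efficiency and give its variance. One application of Bayes' rule shows that the Markov restriction leaves the bound unchanged. The proof uses no tangent-space characterization, counting-process likelihood, martingale representation theorem or isometry. We also give short proofs of the two estimation theorems of that paper, for the Aalen–Johansen estimator and the cross-fitted one-step estimator, under weaker hypotheses.

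## 1 Introduction

A patient who leaves a cancer trial alive leaves behind a disease history. If that history predicts later survival, it can sharpen the estimate of a survival probability without changing what is being estimated. The size of the improvement is the difference between two semiparametric efficiency bounds.

Mukhin et al. (2026) compute both bounds in their central result, Theorem 3.2, and compare them in their identity (3.16). They differentiate a counting-process likelihood to find the tangent space and represent the full-data influence function as a stochastic integral. They then identify its integrands and match two Riesz representations through the martingale isometry. The two censored experiments are treated separately, and their comparison needs a further orthogonality argument.

One process does all of this work. Let $\phi^*$ be the centered survival outcome at horizon $\tau$, let $M(t)$ be its conditional mean given the history at time $t$, and let $G$ be the censoring survival function. Put

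$$
Z(t)=\int_0^t\frac{dM(u)}{G(u)},\qquad \phi=Z(C\wedge\tau).
$$

Write $T,R,C$ for the death, recurrence and censoring times, and $O$ for the observed record. Then

$$
E(\phi\mid T,R)=\phi^*,\qquad E(\phi\mid C)=0,\qquad \phi=E\{Z(\tau)\mid O\}. \tag{1.1}
$$

The first two identities make $\phi$ an influence function. The third makes it the observed score of the submodel that tilts the event law by $e^{\epsilon Z(\tau)}$, so it is efficient. Because $Z$ is additive over time, that tilt preserves the Markov property. Finally, $\operatorname{Var}\phi=E\{\phi^*Z(\tau)\}$, and the gain follows by subtraction.

This note makes three contributions. First, it proves Theorem 3.2 and the gain identity of Mukhin et al. from (1.1). One argument covers both histories, both survival and restricted mean survival, and both the Markov and the unrestricted model. Second, it proves their Theorem 3.3 on the Aalen–Johansen (AJ) estimator without empirical-process theory and without first proving consistency of the estimated hazards. Third, it proves their Theorem 4.1 on one-step estimation from a pathwise identity, dropping one of its rate conditions. Their Cox–Breslow benchmark and numerical studies are not revisited.

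### 1.1 Related literature

Recovering censored information from disease markers goes back at least to Robins and Rotnitzky (1992); see also Murray and Tsiatis (1996). The usual derivation characterizes the nuisance tangent space under coarsening at random and projects an inverse-weighted outcome onto its orthogonal complement (van der Laan and Robins, 2003; Tsiatis, 2006). Munch et al. (2023) and Maltzahn et al. (2026) give the resulting formulas for non-Markov multistate processes. That route yields the bound for an unrestricted event law, and the smaller Markov model needs an additional argument. Our proof requires neither the characterization nor the projection.

The ingredients of (1.1) have precedents. Showing that an influence function is efficient by writing it as the conditional mean of a full-data score is the classical score-operator method (van der Vaart, 1998, Section 25.5). Wu and Cui (2026) use it for a censored treatment. In that language, $Z(\tau)$ is the inverse information operator applied to $\phi^*$. Closed forms for this inverse under monotone coarsening belong to the theory of Robins and Rotnitzky (1992) and Robins et al. (1994). Preservation of the Markov property under multiplicative tilts is a standard Feynman–Kac fact (Del Moral, 2004). What we add is their combination into a direct proof, and we verify each fact where it is used.

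For the AJ estimator, the closest work is Mao (2026). He shows that it equals an augmented inverse-weighted estimator in every sample, and proves asymptotic linearity when the cumulative hazards are finite, even without the Markov property. Equation (B.7) below is a version of his identity. He concludes through uniform consistency of the hazards, continuity of the product integral and a Donsker theorem. Under the Markov assumption of Mukhin et al., we replace these three steps by one martingale bound.

The identities in Lemma B.1 are forms of the Duhamel equation (Gill and Johansen, 1990) and of the loss decomposition of life insurance mathematics (Ramlau-Hansen, 1988). The treatment of sample splitting is standard (Chernozhukov et al., 2018).

## 2 Problem setup

We work within one treatment arm and omit covariates until Section 4. Fix $0<\tau<\tau_0$. The times $T,R,C$ lie in $[0,\tau_0]$. Either $R<T$, or $R=\tau_0$, which codes the absence of recurrence. The observed variables are

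$$
\tilde T=T\wedge C,\qquad \Delta=I(T\le C),\qquad \tilde R=R\wedge\tilde T,\qquad \Gamma=I(R\le\tilde T).
$$

Write $S(t)=P(T>t)$ and $G(t)=P(C>t)$, and let $\lambda_C$ be the censoring hazard. The target is either $\theta=P(T>\tau)$ or the restricted mean survival time $\mu=E(T\wedge\tau)$. Correspondingly,

$$
\phi^*(T)=I(T>\tau)-\theta\qquad\text{or}\qquad\phi^*(T)=T\wedge\tau-\mu .
$$

**Assumption 2.1.** $T$ has a density, $(T,R)$ has a density on $\{R<\tau_0\}$, and $C$ has a density on $[0,\tau_0)$. Moreover, $C$ is independent of $(T,R)$ and $G(\tau)>0$.

The state $\mathcal S(t)$ equals $0$ before $R\wedge T$, equals $1$ on $[R,T)$, and equals $2$ from $T$ onward. Put $P_j(t)=P\{\mathcal S(t)=j\}$. Transitions are indexed by $\ell=jk\in\{01,02,12\}$. In a term indexed by $\ell$, the letter $j$ denotes the source state.

**Assumption 2.2.** $\mathcal S$ is Markov on $[0,\tau]$, with transition hazards $\lambda_\ell$ and cumulative hazards $A_\ell$.

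These conditions are contained in the setting of Theorem 3.2 of Mukhin et al. The *unrestricted model* imposes Assumption 2.1 alone, and the *Markov model* imposes both assumptions.

As in that paper, regular submodels perturb the law $Q$ of $(T,R)$ and the law of $C$, with scores $s_Q(T,R)$ and $s_C(C)$. Along such a submodel the target has derivative $E(\phi^*s_Q)$, and a record $O$ has score $E(s_Q+s_C\mid O)$ (van der Vaart, 1998, Sections 25.3 and 25.5). A centered, square-integrable $\phi(O)$ is therefore an *influence function* (IF) exactly when

$$
E\{\phi\,(s_Q+s_C)\}=E(\phi^*s_Q)\qquad\text{for every regular submodel.} \tag{2.1}
$$

The *efficient influence function* (EIF) is the IF of least variance.

## 3 Surrogate-powered efficiency

### 3.1 Efficient influence functions

Let $\mathcal F^\bullet(t)$ be generated by the death history up to $t$, and $\mathcal F^\blacklozenge(t)$ by $\{\mathcal S(u):u\le t\}$. Define

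$$
M^\bullet(t)=E\{\phi^*\mid\mathcal F^\bullet(t)\},\qquad
M^\blacklozenge(t)=E\{\phi^*\mid\mathcal F^\blacklozenge(t)\}.
$$

Also put $M_C(t)=I(C\le t)-\int_0^{t\wedge C}\lambda_C(u)\,du$ and $\Delta_{C,\tau}=I(C>T\wedge\tau)$.

**Theorem 3.1** (Mukhin et al., Theorem 3.2). Let Assumption 2.1 hold, and let the target be $\theta$ or $\mu$.

(a) In the unrestricted model, the EIFs for the records $(T,R)$, $(\tilde T,\Delta)$ and $(\tilde T,\Delta,\tilde R,\Gamma)$ are, respectively,

$$
\phi^*=\int_0^\tau dM^\bullet=\int_0^\tau dM^\blacklozenge, \tag{3.1}
$$

$$
\phi^\circ=\int_0^\tau\frac{I(C\ge t)}{G(t)}\,dM^\bullet(t)
=\frac{\Delta_{C,\tau}\,\phi^*(\tilde T)}{G(\tilde T\wedge\tau)}
+\int_0^{\tilde T\wedge\tau}M^\bullet(t-)\frac{dM_C(t)}{G(t)}, \tag{3.2}
$$

$$
\phi^\lozenge=\int_0^\tau\frac{I(C\ge t)}{G(t)}\,dM^\blacklozenge(t)
=\frac{\Delta_{C,\tau}\,\phi^*(\tilde T)}{G(\tilde T\wedge\tau)}
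+\int_0^{\tilde T\wedge\tau}M^\blacklozenge(t-)\frac{dM_C(t)}{G(t)}. \tag{3.3}
$$

Under Assumption 2.2, they are also the EIFs in the Markov model.

(b) For the missing-outcome record $(\Delta,\Delta T)$, with $G$ known and the law of $T$ unrestricted, the EIF is

$$
\phi^\Delta=\frac{\Delta}{G(\tilde T)}\{\phi^*(\tilde T)-\phi_0\}+\phi_0,
\qquad \phi_0=E\{\phi^*(T)\omega(T)\}, \tag{3.4}
$$

where $\omega=(1/G-1)/E\{1/G(T)-1\}$.

The weight $\omega$ is defined when $1<E\{1/G(T)\}<\infty$. The proof also covers the two remaining cases. If this expectation equals one, $\phi_0$ is arbitrary. If it is infinite, $\phi_0$ is the constant value of $\phi^*$ on $(\tau,\tau_0]$.

### 3.2 No-covariate AJ estimation

Let $N_\ell^*$ count the transitions of type $\ell$, and let $Y_j^*(u)=I\{\mathcal S(u-)=j\}$. Their observed versions are $dN_\ell(u)=I(C\ge u)\,dN_\ell^*(u)$ and $Y_j(u)=I(C\ge u)Y_j^*(u)$.

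Call a triplet $B=(B_\ell)$ *admissible* if its coordinates are finite, nondecreasing, right-continuous and zero at the origin, and the jumps out of each state sum to at most one at each time. Put $|B|=\sum_\ell B_\ell(\tau)$. Let $\mathbf B$ be the $3\times3$ matrix with off-diagonal entries $B_\ell$, zeros below the diagonal and zero row sums. Define

$$
P^B(s,t)=\prod_{(s,t]}(I+d\mathbf B),\qquad
V^B(s)=\int_s^\tau P^B(s,t)\,\alpha\,dt,\qquad
W^B_{jk}=V^B_k-V^B_j,
$$

where $\alpha=(1,1,0)^\top$. Thus $V_j^B(s)$ is the expected time alive during $(s,\tau]$, starting from state $j$ under hazards $B$.

For $n$ i.i.d. subjects with empirical measure $\mathbb P_n$, put $n_j(u)=\sum_iY_{j,i}(u)$. The Nelson–Aalen and AJ estimators are

$$
\widehat A_\ell(t)=\int_0^t\frac{\sum_i dN_{\ell,i}}{n_j\vee1},\qquad
\widehat\mu^{\mathsf{AJ}}=V_0^{\widehat A}(0).
$$

**Assumption 3.1.** Assumptions 2.1 and 2.2 hold and $|A|<\infty$. For each $\ell$, $q_j(u)=E\,Y_j(u)$ is positive for $dA_\ell$-almost every $u\in(0,\tau]$.

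**Theorem 3.2** (Mukhin et al., Theorem 3.3). Under Assumption 3.1, the EIF (3.3) for $\mu$ equals

$$
\phi^\lozenge_\mu=\sum_\ell\int_0^\tau\frac{W^A_\ell}{G}\,(dN_\ell-Y_j\,dA_\ell), \tag{3.5}
$$

and $\widehat\mu^{\mathsf{AJ}}-\mu=(\mathbb P_n-P)\phi_\mu^\lozenge+o_p(n^{-1/2})$. Hence $\sqrt n(\widehat\mu^{\mathsf{AJ}}-\mu)\rightsquigarrow N(0,\operatorname{Var}\phi^\lozenge_\mu)$, and the estimator attains the efficiency bound.

Mukhin et al. assume $\int_{\{q_j>0\}}dA_\ell/q_j<\infty$, which together with their support condition implies $|A|<\infty$. Their condition fails for positive constant hazards, because then $q_1(u)\le\lambda_{01}u$. As in Mao (2026), it is not needed here.

### 3.3 How large is the gain?

**Corollary 3.3** (Mukhin et al., (3.16) and (3.17)). Under Assumption 2.1,

$$
\operatorname{Var}\phi^\circ-\operatorname{Var}\phi^\lozenge
=\int_0^\tau\frac{\lambda_C(t)S(t)}{G(t)}
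\operatorname{Var}\{M^\blacklozenge(t-)-M^\bullet(t-)\mid T\ge t\}\,dt. \tag{3.6}
$$

If Assumption 2.2 also holds and the target is $\theta$, the conditional variance equals

$$
\frac{P_0(t)P_1(t)}{S(t)^2}\{v_0(t)-v_1(t)\}^2,\qquad v_j(t)=P\{T>\tau\mid\mathcal S(t)=j\}.
$$

The proof shows that the gain is the reduction in mean squared error for predicting $\phi^*$ at time $t$, integrated against $d(1/G)$.

## 4 Covariate-adjusted estimation

Now include baseline covariates $X$ in the record. Given $X=x$, suppose that $\mathcal S$ is Markov with cumulative hazards $A(\cdot\mid x)$, and that $C$ is independent of $(T,R)$ with survival function $G(\cdot\mid x)$. Hazards, survival functions and occupation probabilities are conditional on $X$ in this section, and we suppress that argument. The target remains $\mu=E(T\wedge\tau)$.

For admissible $B$ and a survival function $\bar G$, define

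$$
\psi_{B,\bar G}(O)=V_0^B(0)+\sum_\ell\int_0^\tau\frac{W_\ell^B(u)}{\bar G(u-)}\{dN_\ell(u)-Y_j(u)\,dB_\ell(u)\}. \tag{4.1}
$$

Split $N$ i.i.d. observations into a fixed number of folds, each holding at least a fixed positive fraction of the sample. For each fold, fit $(\widehat A,\widehat G)$ on the other folds. The plug-in estimator $\widehat\mu^{\mathsf{pi}}$ averages $V_0^{\widehat A}(0)$ over the sample, and the one-step estimator $\widehat\mu^{\mathsf{os}}$ averages $\psi_{\widehat A,\widehat G}$. Each observation uses the fit trained without its fold. Define the foldwise errors

$$
D_\ell=\widehat A_\ell-A_\ell,\qquad \delta=\max_\ell\sup_{u\le\tau}|D_\ell(u)|,\qquad
e(u)=1-\frac{G(u-)}{\widehat G(u-)},\qquad \eta=\sup_{u\le\tau}|e(u)|.
$$

Below, $P_X$ integrates over $X$ with the fits held fixed, and $a_N,c_N\downarrow0$ are deterministic. Every condition is imposed on each fold.

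**Assumption 4.1.** There are constants $g_0>0$ and $m_0<\infty$ such that, with probability tending to one, the following hold for $P_X$-almost every $x$. The triplets $A,\widehat A$ are admissible with $|A|,|\widehat A|\le m_0$, and $G,\widehat G$ are survival functions with $G(\tau-)\ge g_0$ and $\widehat G(\tau-)\ge g_0/2$. In addition, $P_X\eta^2=O_p(c_N^2)$.

The next condition is Assumption 4.2 of Mukhin et al.

**Assumption 4.2.** In the calendar-time filtration of the training sample, $e$ is predictable and $D_\ell=U_\ell+R_\ell$, where $U_\ell(\cdot\mid x)$ is a square-integrable martingale. For bounded predictable $z(u,x)$, put $L_\ell(u)=P_j(u-)W_\ell^A(u)$ and

$$
\mathcal U_z(t)=\sum_\ell P_X\int_0^tL_\ell\, z\,dU_\ell,\qquad
\mathcal R_z=\sum_\ell P_X\int_0^\tau L_\ell\, z\,dR_\ell .
$$

Stochastic Fubini applies, so that $\mathcal U_z$ is a locally square-integrable martingale. With $\|z\|^2=P_X\sup_u z(u,X)^2$, there is $K_N=O_p(1)$ such that

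$$
\langle\mathcal U_z\rangle(\tau)\le K_Na_N^2\|z\|^2,\qquad |\mathcal R_z|\le K_Na_N\|z\|.
$$

**Theorem 4.1** (Mukhin et al., Theorem 4.1). Let Assumption 4.1 hold.

(a) $\widehat\mu^{\mathsf{os}}-\mu=O_p(N^{-1/2}+c_N)$.

(b) If $P_X\delta^2=O_p(a_N^2)$, then $\widehat\mu^{\mathsf{pi}}-\mu=O_p(N^{-1/2}+a_N)$.

(c) If $P_X\delta^2=O_p(a_N^2)$ and Assumption 4.2 holds, then

$$
\widehat\mu^{\mathsf{os}}-\mu=(\mathbb P_N-P)\psi_{A,G}+O_p(a_Nc_N)+O_p\{N^{-1/2}(a_N+c_N)\}.
$$

In particular, $\widehat\mu^{\mathsf{os}}-\mu=O_p(N^{-1/2}+a_Nc_N)$.

The original parts (b) and (c) also assume a rate $b_N$ for a second-order product-integral remainder, and the original bound in (b) contains $b_N$. Neither the assumption nor the extra term is required.

## 5 Discussion

The efficiency theory rests on the process $Z$. Its terminal value is a least favorable score, and its value at censoring is the EIF. Its additivity explains why knowing that the disease process is Markov does not lower the bound. Little in this argument depends on having three states.

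The estimation results use more structure. Our AJ proof relies on Markov transition martingales, so it does not recover the non-Markov case treated by Mao (2026). The product rate in Theorem 4.1(c) still relies on Assumption 4.2.

# Technical appendices

## A Notation and standard tools

An integral $\int_s^t$ is a pathwise Stieltjes integral over $(s,t]$. For right-continuous functions of finite variation, the product rule is $d(fg)=f(u-)\,dg+g(u)\,df$.

**Versions of the conditional means.** After death, $M^\bullet=M^\blacklozenge=\phi^*$. Before death, $M^\bullet(t)=E(\phi^*\mid T>t)$. In state $0$, $M^\blacklozenge(t)=E(\phi^*\mid R\wedge T>t)$. In state $1$, it is $E(\phi^*\mid R=r,T>t)$ evaluated at $r=R$.

Each of these means is a ratio of continuous functions of finite variation in $t$. Its denominator is the continuous survival function of the relevant exit time, and is almost surely positive up to and including that time. The paths of both processes are therefore bounded, right-continuous and of finite variation. They jump only at $R$ and $T$.

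**Tools for the estimation theorems.** The following facts are not used for Theorem 3.1 or Corollary 3.3.

1. For admissible $B$, the matrices $P^B(s,t)$ are stochastic and satisfy the forward and backward equations (Gill and Johansen, 1990)
$$
P^B(s,t)-I=\int_s^tP^B(s,u-)\,d\mathbf B(u)=\int_s^td\mathbf B(u)\,P^B(u,t). \tag{A.1}
$$
They are the transition matrices of a Markov process with cumulative hazards $B$.

2. Under Assumption 3.1, $\mathcal M_\ell=\sum_i(N_{\ell,i}-\int Y_{j,i}\,dA_\ell)$ is a square-integrable martingale in the sample filtration, with $\langle\mathcal M_\ell\rangle=\int n_j\,dA_\ell$ (Andersen et al., 1993, Chapters II–III).

3. For a square-integrable martingale $L$, Doob's inequality gives $E\sup_{t\le\tau}L(t)^2\le4EL(\tau)^2$. For a locally square-integrable martingale with $L(0)=0$ and $x,y>0$, Lenglart's inequality gives
$$
P\{|L(\tau)|\ge x\}\le y/x^2+P\{\langle L\rangle(\tau)\ge y\}
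$$
(Andersen et al., 1993, Section II.5.2).

Finally, let $\|f\|_v$ be the supremum norm of $f$ plus its pointwise total variation. Then $\|fg\|_v\le\|f\|_v\|g\|_v$. For right-continuous $D$ of finite variation,

$$
\Big|\int_s^t f\,dD\Big|\le2\|f\|_v\sup|D|. \tag{A.2}
$$

Indeed, $dD$ gives every interval a mass of absolute value at most $2\sup|D|$. Write $f$ as a constant plus the difference of its positive and negative variations, and integrate over their level sets, which are intervals.

## B Proofs for surrogate-powered efficiency

### B.1 Efficient influence functions

*Proof of Theorem 3.1(a).* Let $(\mathcal F,M,O)$ stand for either

$$
(\mathcal F^\bullet,M^\bullet,(\tilde T,\Delta))\qquad\text{or}\qquad
(\mathcal F^\blacklozenge,M^\blacklozenge,(\tilde T,\Delta,\tilde R,\Gamma)).
$$

In both cases $M(0)=0$, and $M(t)=\phi^*$ for $t\ge T\wedge\tau$. Put $w=1/G$, so that $dw=\lambda_Cw\,dt$. Define

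$$
Z(t)=\int_0^tw\,dM=w(t)M(t)-\int_0^tM\,dw,\qquad s=Z(\tau),\qquad \phi=Z(C\wedge\tau). \tag{B.1}
$$

Thus $\phi$ is the first integral in (3.2) or (3.3). Since $Z$ is constant after death, $\phi=Z(\tilde T\wedge\tau)$ is a function of $O$.

The second expression for $Z$ shows that it is bounded. Because $E\{M(u)\mid\mathcal F(t)\}=M(u\wedge t)$, it also gives, for $t\le\tau$,

$$
E\{s\mid\mathcal F(t)\}=w(\tau)M(t)-\int_0^tM\,dw-M(t)\{w(\tau)-w(t)\}=Z(t). \tag{B.2}
$$

In particular, $EZ(t)=Es=0$.

*The three identities.* By independence, we may average over $C$ with the event path fixed, or over the event path with $C$ fixed. This gives

$$
E(\phi\mid T,R)=\int_0^\tau Gw\,dM=\phi^*,\qquad E(\phi\mid C=c)=EZ(c\wedge\tau)=0.
$$

With $C$ fixed at $c$, the record $O$ is $\mathcal F(c)$-measurable. Hence (B.2) gives $E\{sf(O)\mid C\}=E\{\phi f(O)\mid C\}$ for every bounded $f$; for $C>\tau$ this is trivial, as $\phi=s$. Therefore $\phi=E(s\mid O)$, and (1.1) holds. Its first two identities imply (2.1), so $\phi$ is an IF.

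*The submodel.* Keep the censoring law fixed and set

$$
dQ_\epsilon=\frac{e^{\epsilon s}}{Ee^{\epsilon s}}\,dQ .
$$

Since $s$ is bounded and centered, this is a regular submodel with score $s$. It preserves Assumption 2.1.

It also preserves Assumption 2.2. Under that assumption, $M(u)$ is a function of $(u,\mathcal S(u))$, plus the time spent alive up to $u$ when the target is $\mu$. So $s-Z(t)=\int_t^\tau w\,dM$ depends only on the states during $[t,\tau]$. Put $g=e^{\epsilon\{s-Z(t)\}}$, and let $h$ be any bounded function of those states. In Bayes' rule the $\mathcal F^\blacklozenge(t)$-measurable factor $e^{\epsilon Z(t)}$ cancels:

$$
E_\epsilon\{h\mid\mathcal F^\blacklozenge(t)\}
=\frac{E\{gh\mid\mathcal F^\blacklozenge(t)\}}{E\{g\mid\mathcal F^\blacklozenge(t)\}}
=\frac{E\{gh\mid\mathcal S(t)\}}{E\{g\mid\mathcal S(t)\}}.
$$

Thus $Q_\epsilon$ is Markov. The same calculation applies if the Markov property is imposed on all of $[0,\tau_0]$. Transition-time densities and occupation probabilities change by bounded factors, so the hazards still exist.

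*Efficiency.* Let $\phi'$ be any IF. Apply the third identity in (1.1), and then (2.1) along $Q_\epsilon$:

$$
E(\phi'\phi)=E(\phi's)=E(\phi^*s). \tag{B.3}
$$

This holds for $\phi'=\phi$ as well. Hence $\phi'-\phi$ is orthogonal to $\phi$, and

$$
E\phi'^2=E\phi^2+E(\phi'-\phi)^2.
$$

So $\phi$ is the unique EIF. Taking $C\equiv\tau_0$ gives (3.1).

*The augmented form.* Put $\sigma=\tilde T\wedge\tau$. By (B.1),

$$
\phi=w(\sigma)M(\sigma)-\int_0^\sigma M(t-)w(t)\lambda_C(t)\,dt.
$$

If $C>T\wedge\tau$, then $M(\sigma)=\phi^*(T)=\phi^*(\tilde T)$, and $M_C$ has no jump on $(0,\sigma]$. Otherwise $\sigma=C$, and the first term is almost surely $w(C)M(C-)$, which is the contribution of the jump of $M_C$. In both cases the display equals the last expression in (3.2) or (3.3). ∎

*Proof of Theorem 3.1(b).* Every function of $(\Delta,\Delta T)$ has the form $\psi=c+\Delta g(T)$. Every bounded centered function of $T$ is a score. By (2.1), a square-integrable $\psi$ is therefore an IF if and only if $E(\psi\mid T)=\phi^*$, that is,

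$$
G(T)g(T)=\phi^*-c\quad\text{almost surely}.
$$

If $E\{1/G(T)\}<\infty$, each $c$ gives the IF $\psi=c+\Delta(\phi^*-c)/G(T)$. Conditioning on $T$ yields

$$
\operatorname{Var}\psi=\operatorname{Var}\phi^*+E\big[(\phi^*-c)^2\{1/G(T)-1\}\big].
$$

The weighted mean $c=\phi_0$ minimizes this quadratic. If the weight vanishes almost surely, then $\Delta=1$ and every $c$ gives $\psi=\phi^*$.

If $E\{1/G(T)\}=\infty$, the divergence comes from $\{T>\tau\}$, where $\phi^*$ is constant. A square-integrable solution then exists exactly when $c$ equals that constant. ∎

### B.2 No-covariate AJ estimation

The following lemma serves both estimation theorems.

**Lemma B.1.** For any admissible $A,B$ and any illness–death path starting in state $0$,

$$
T\wedge t+V^B_{\mathcal S(t)}(t)-V_0^B(0)=\sum_\ell\int_0^tW_\ell^B\,(dN_\ell^*-Y_j^*\,dB_\ell), \tag{B.4}
$$

$$
V_i^B(t)-V_i^A(t)=\sum_\ell\int_t^\tau P^B_{ij}(t,u-)\,W_\ell^A(u)\,d(B_\ell-A_\ell)(u). \tag{B.5}
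$$

Moreover, each of $P^B_{ij}(t,\cdot)$, $P^B_{ij}(\cdot,t)$ and $V_j^B/\tau$ has $\|\cdot\|_v\le2+|B|$.

*Proof.* Integrating the backward equation in (A.1) over its terminal time gives

$$
dV^B=-\alpha\,du-d\mathbf B\,V^B,\qquad V^B(\tau)=0.
$$

This equation, (A.1) and $0\le V_j^B\le\tau$ give the variation bounds. For any right-continuous row vector $p$ of finite variation, the product rule applied to $pV^B$ gives

$$
\int_t^\tau p(u)\alpha\,du-p(t)V^B(t)=\int_t^\tau\{dp(u)-p(u-)\,d\mathbf B(u)\}V^B(u).
$$

For (B.4), let $p(u)$ be the unit row vector of the state $\mathcal S(u)$, and subtract the identity at $t$ from the identity at $0$. For (B.5), use the identity with $A$ in place of $B$, and let $p$ be row $i$ of $P^B(t,\cdot)$. ∎

*Proof of Theorem 3.2.* For the target $\mu$, the left side of (B.4) with $B=A$ is $M^\blacklozenge(t)$. Substituting in (3.3) gives (3.5).

Let $\widehat p(t)$ be row $0$ of $P^{\widehat A}(0,t)$. By (B.5),

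$$
\widehat\mu^{\mathsf{AJ}}-\mu=\sum_\ell\int_0^\tau\widehat p_j(u-)W_\ell^A(u)\,d(\widehat A_\ell-A_\ell)(u). \tag{B.6}
$$

Let $\pi(t)$ be a subject's unit state vector. Put $J(t)=I(C>t)/G(t)$ and $\Pi(t)=\mathbb P_n\{J(t)\pi(t)\}$. For $j=0,1$,

$$
\Pi_j(u-)=\frac{n_j(u)}{nG(u)},\qquad n_j\,d\widehat A_\ell=\sum_idN_{\ell,i}.
$$

Replacing $\widehat p$ by $\Pi$ in (B.6) therefore gives exactly $\mathbb P_n\phi^\lozenge_\mu$. It remains to show that this replacement costs $o_p(n^{-1/2})$.

The product rule and the last display give

$$
d\Pi=\Pi(u-)\,d\widehat{\mathbf A}+d\zeta,\qquad \zeta(t)=\mathbb P_n\int_0^t\pi\,dJ.
$$

The vector $\widehat p$ solves the same equation without $d\zeta$, from the same initial value. Since $\widehat A$ is a step function with finitely many jumps, solving for the difference gives Mao's identity,

$$
\Pi(t)-\widehat p(t)=\int_0^td\zeta(u)\,P^{\widehat A}(u,t). \tag{B.7}
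$$

The process $J$ is a martingale independent of the event path, with total variation at most $2/G(\tau)$. Given the event paths, each coordinate of $\zeta$ is thus an average of $n$ independent, centered, uniformly bounded martingales. Doob's inequality gives $\sup|\zeta|=O_p(n^{-1/2})$. Next,

$$
d(\widehat A_\ell-A_\ell)=\frac{d\mathcal M_\ell}{n_j\vee1}-I(n_j=0)\,dA_\ell, \tag{B.8}
$$

so $E|\widehat A|\le|A|$. Applying (A.2) and the variation bound of Lemma B.1 to (B.7) now gives $\sup|\Pi-\widehat p|=O_p(n^{-1/2})$.

Fix $\ell$ and define

$$
h_n(u)=\sqrt n\,(\widehat p_j-\Pi_j)(u-)\,W_\ell^A(u),\qquad
\varepsilon_n=\int_0^\tau\frac{dA_\ell}{n_j\vee1}.
$$

The process $h_n$ is predictable and $\sup|h_n|=O_p(1)$. Also $E\varepsilon_n\to0$ by dominated convergence, since $n_j(u)\to\infty$ almost surely wherever $q_j(u)>0$.

By (B.8), $\int h_n\,d(\widehat A_\ell-A_\ell)$ is a martingale with bracket at most $\varepsilon_n\sup h_n^2$, plus a term bounded by $\varepsilon_n\sup|h_n|$. Lenglart's inequality makes it $o_p(1)$. Summing over $\ell$ proves the expansion. The ordinary central limit theorem and Theorem 3.1 give the remaining claims. ∎

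### B.3 Efficiency gain

*Proof of Corollary 3.3.* Since $E\{\phi^*M(t)\}=EM(t)^2$, equations (B.3) and (B.1) give, for either history,

$$
\operatorname{Var}\phi=E(\phi^*s)=w(\tau)\operatorname{Var}\phi^*-\int_0^\tau EM(t)^2\,dw(t).
$$

Subtract the two versions. Because $M^\bullet(t)=E\{M^\blacklozenge(t)\mid\mathcal F^\bullet(t)\}$,

$$
\operatorname{Var}\phi^\circ-\operatorname{Var}\phi^\lozenge=\int_0^\tau E\{M^\blacklozenge(t)-M^\bullet(t)\}^2\,dw(t).
$$

The contrast vanishes on $\{T\le t\}$ and has mean zero given $T>t$. Its second moment is therefore $S(t)$ times its conditional variance. No transition occurs at a fixed $t$, almost surely, and $dw=\lambda_C\,dt/G$. This proves (3.6).

Under Assumption 2.2 and given $T>t$, $M^\bullet(t)$ is constant, while $M^\blacklozenge(t)+\theta$ equals $v_j(t)$ with probability $P_j(t)/S(t)$ for $j=0,1$. The variance of this two-point law is the stated expression. ∎

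## C Proofs for covariate-adjusted estimation

*Proof of Theorem 4.1.* Each estimator is a weighted average over finitely many folds, so it suffices to treat one fold, with empirical measure $\mathbb P_{\rm ev}$. Work on the event that this fold's fits satisfy the bounds in Assumption 4.1. That event depends only on the training data and has probability tending to one.

Write $\widehat\psi=\psi_{\widehat A,\widehat G}$ and $\psi=\psi_{A,G}$. The symbol $\lesssim$ hides constants depending only on $(\tau,g_0,m_0)$. For $f$ determined by the training data, conditional Chebyshev gives

$$
\|f\|_{L^2(P)}=O_p(r_N)\quad\Longrightarrow\quad(\mathbb P_{\rm ev}-P)f=O_p(N^{-1/2}r_N). \tag{C.1}
$$

*Part (a).* Use (B.4), with $t=\tau$ and $B=\widehat A$, to eliminate $V_0^{\widehat A}(0)$ from (4.1):

$$
\widehat\psi-T\wedge\tau=\sum_\ell\int_0^\tau\Big\{\frac{I(C\ge u)}{\widehat G(u-)}-1\Big\}W_\ell^{\widehat A}\,(dN_\ell^*-Y_j^*\,d\widehat A_\ell).
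$$

Given $X$ and the training data, the factor in braces has mean $-e(u)$. It is independent of the integrator, whose mean is $-P_j(u-)\,dD_\ell$. Hence

$$
P\widehat\psi-\mu=\sum_\ell P_X\int_0^\tau e(u)\,P_j(u-)\,W_\ell^{\widehat A}(u)\,dD_\ell(u). \tag{C.2}
$$

The measures $dD_\ell$ have combined total variation at most $2m_0$. So $|P\widehat\psi-\mu|\le2m_0\tau P_X\eta=O_p(c_N)$. Since $|\widehat\psi|\lesssim1$, (C.1) proves (a).

*Part (b).* Applying (A.2) to (B.5) gives

$$
\max_i\sup_{t\le\tau}|V_i^{\widehat A}(t)-V_i^A(t)|\lesssim\delta. \tag{C.3}
$$

Thus $|P_XV_0^{\widehat A}(0)-\mu|\lesssim P_X\delta=O_p(a_N)$. Since $0\le V_0^{\widehat A}(0)\le\tau$, (C.1) proves (b).

*Part (c).* By (C.3) and Cauchy–Schwarz, replacing $W^{\widehat A}$ by $W^A$ changes (C.2) by at most a constant times $P_X(\delta\eta)=O_p(a_Nc_N)$.

After this replacement, (C.2) equals $\mathcal U_z(\tau)+\mathcal R_z$, where $z$ is $e$ truncated to $[-2/g_0,1]$. This $z$ is bounded and predictable, equals $e$ on our event, and satisfies $\|z\|=O_p(c_N)$. Assumption 4.2 and Lenglart's inequality therefore give

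$$
P\widehat\psi-\mu=O_p(a_Nc_N).
$$

Put $H_\ell(u)=W_\ell^A(u)/G(u-)$ and $\widehat H_\ell(u)=W_\ell^{\widehat A}(u)/\widehat G(u-)$. By (C.3) and the definition of $\eta$, $\sup|\widehat H_\ell-H_\ell|\lesssim\delta+\eta$. Now

$$
\widehat\psi-\psi=\{V_0^{\widehat A}(0)-V_0^A(0)\}
+\sum_\ell\int_0^\tau(\widehat H_\ell-H_\ell)(dN_\ell-Y_j\,d\widehat A_\ell)
-\sum_\ell\int_0^\tau H_\ell Y_j\,dD_\ell .
$$

The first term is $\lesssim\delta$ in absolute value, by (C.3). Each integrator in the second term has total variation at most $1+m_0$. In the third term, $\|H_\ell Y_j\|_v\lesssim1$ by Lemma B.1, because $1/G(u-)$ is bounded and monotone and $Y_j$ is the indicator of an interval. So (A.2) applies, and $|\widehat\psi-\psi|\lesssim\delta+\eta$ pointwise.

By (C.1), the middle term in

$$
\mathbb P_{\rm ev}\widehat\psi-\mu=(\mathbb P_{\rm ev}-P)\psi+(\mathbb P_{\rm ev}-P)(\widehat\psi-\psi)+(P\widehat\psi-\mu)
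$$

is $O_p\{N^{-1/2}(a_N+c_N)\}$. Averaging over the folds proves the expansion. The final rate follows because $\psi$ is bounded. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993), *Statistical Models Based on Counting Processes*, Springer.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018), 'Double/debiased machine learning for treatment and structural parameters', *Econometrics Journal* 21, C1–C68.

Del Moral, P. (2004), *Feynman–Kac Formulae*, Springer.

Gill, R. D. and Johansen, S. (1990), 'A survey of product-integration with a view toward application in survival analysis', *Annals of Statistics* 18, 1501–1555.

Maltzahn, N. N., Lukáts, G. D. and Røysland, K. (2026), 'Robust estimation of occupation probabilities for coarsened multistate processes', arXiv:2606.27952.

Mao, L. (2026), 'Aalen–Johansen as an augmented IPCW estimator', arXiv:2611.32026.

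Mukhin, Y., Oprea, T., Anderer, A., Yu, C. L. and Bradic, J. (2026), 'Surrogate-powered causal inference with censored outcomes', arXiv:2610.05486.

Munch, A., Breum, M. S., Martinussen, T. and Gerds, T. A. (2023), 'Targeted estimation of state occupation probabilities for the non-Markov illness-death model', *Scandinavian Journal of Statistics* 50, 1532–1551.

Murray, S. and Tsiatis, A. A. (1996), 'Nonparametric survival estimation using prognostic longitudinal covariates', *Biometrics* 52, 137–151.

Ramlau-Hansen, H. (1988), 'Hattendorff's theorem: a Markov chain and counting process approach', *Scandinavian Actuarial Journal*, 143–156.

Robins, J. M. and Rotnitzky, A. (1992), 'Recovery of information and adjustment for dependent censoring using surrogate markers', in *AIDS Epidemiology: Methodological Issues*, Birkhäuser, 297–331.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994), 'Estimation of regression coefficients when some regressors are not always observed', *Journal of the American Statistical Association* 89, 846–866.

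Tsiatis, A. A. (2006), *Semiparametric Theory and Missing Data*, Springer.

van der Laan, M. J. and Robins, J. M. (2003), *Unified Methods for Censored Longitudinal Data and Causality*, Springer.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.

Wu, S. and Cui, Y. (2026), 'Learning the average dose-response function with a right-censored treatment', arXiv:2611.19204.
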